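# Model-free Detection of Consensus among Heterogeneous Raters: A Cyclic Score Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how weak a consensus among raters can be and still be told apart from random ranking. We use the model-free framework of Zhang and Chen. Scores are independent, with arbitrary rater-specific distributions, and each rater prefers the better of two items by a probability gap of at least $q$. Suppose that $p$ raters each rank $L$ of $n$ items. When the consensus ranking is specified, we prove that the minimax detection boundary is $pq^2L^{5/3}\asymp1$. One complete ranking therefore reveals a gap of order $n^{-5/6}$, whereas the Mann–Kendall test needs $n^{-1/2}$. When the ranking is unknown, the lists are random and $p\ge\max\{n,m^{3/2}\}$ with $m=L^2/n$, the boundary is $pq^2\max\{m^{1/2},m^{5/6}\}\asymp1$. For complete rankings this improves on Friedman's test by a factor $n^{1/3}$ in the number of raters. The upper and lower bounds agree up to constants. The upper bounds come from explicit tests that use the cyclic part of a ranking, and the lower bounds from a multiscale family of nearly fair dice.

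**Keywords:** Rater model, weak stochastic transitivity, minimax testing, concordance, trend test, incomplete rankings

## 1 Introduction

Rank aggregation returns a global ranking from any data, including data produced by raters who answer at random. One would therefore like to know first whether the raters share any preference. The question has two classical forms. If the common ranking is specified, as when a rater is checked against a gold standard, one uses the tests of Mann [16], Jonckheere [11] or Page [18]. If it is unknown, one uses Friedman's test [8] or the average Kendall correlation between raters [1].

Zhang and Chen [23] recently proposed a model-free framework for multi-way comparisons, which extends noisy sorting [17]. Each rater assigns independent scores to some items, and only the induced ranking is observed. The score distributions may vary freely across items and raters, subject to extended weak stochastic transitivity (EWST): every rater is more likely to order a pair correctly than incorrectly. They show that a maximum score estimator, MASTER, is consistent when $pq^2\gg n\log n/L$. Here $p$ raters each rank $L$ random items out of $n$, and $q$ is the smallest probability gap. As far as we know, the smallest gap at which EWST raters can be distinguished from random ones has not been determined, even for one rater.

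This paper determines that gap. With a specified ranking, a list of length $L$ is worth $L^{5/3}$ independent pairwise comparisons. With an unknown ranking and sufficiently many raters, the answer depends on the mean overlap $m=L^2/n$ of two lists, and the exponent of $L$ changes from $1$ to $5/3$ at $L=\sqrt n$. For complete rankings the results read as follows.

| Consensus ranking | Classical statistics fail when | Minimax boundary |
|---|---|---|
| Specified, any $p\ge1$ | $pq^2\ll n^{-1}$ | $pq^2\asymp n^{-5/3}$ |
| Unknown, $p\ge n^{3/2}$ | $pq^2\ll n^{-1/2}$ | $pq^2\asymp n^{-5/6}$ |

The closest earlier results concern two extreme cases. For one rater and a specified ranking, EWST is a uniform version of the trend alternative of Mann [16], whose test is consistent for gaps of larger order than $n^{-1/2}$. For a tournament with independent comparisons and a constant gap, Kunisky, Spielman and Yu [13] found the detection boundary $q\asymp n^{-3/4}$. Our boundary gives the same order at $L=2$ and $p\asymp n^2$. Other related work treats uniformity testing against Mallows alternatives [4], two-sample testing of preferences [19], rankability testing by Hodge projection [15], and testing weak stochastic transitivity itself [21]. The decomposition of a ranking into a Borda part and a cyclic part, on which we rely, is classical [1, 6, 10].

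We make three contributions. First, we give two polynomial-time tests whose power is controlled uniformly over the EWST class. Second, we prove matching lower bounds without logarithmic factors. The main difficulty is to build independent scores that have the required gap for *every* pair and yet are nearly invisible. Third, we show that the classical statistics miss both boundaries by polynomial factors, and we examine which assumptions the improvement needs.

Throughout, $[n]=\{1,\dots,n\}$ with $n\ge3$, and $1\{\cdot\}$ is an indicator. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve universal positive constants, while $C_\alpha$ depends only on the level $\alpha\in(0,1)$. The subscript $0$ refers to the null hypothesis.

Section 2 presents the tests, their theoretical properties and their computation. Section 3 gives analytic examples, and Section 4 discusses what remains open. Proofs are in the Appendix.

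## 2 Proposed Method

### 2.1 Proposed tests

Rater $k\in[p]$ has scores $y_{ik}$ and reports the induced ranking of a set $\mathcal C_k\subseteq[n]$ of size $L_k\ge2$. Put $z_{ijk}=\operatorname{sign}(y_{jk}-y_{ik})$ and $Z_k=(z_{ijk})_{i,j\in\mathcal C_k}$. The null hypothesis is the classical one:

$$H_0:\ \text{given the sets }\mathcal C_k,\text{ the rankings are independent and uniformly distributed.}$$

For antisymmetric arrays indexed by $l$ items, let $\langle W,W'\rangle=\sum_{i<j}W_{ij}W'_{ij}$. Define the *Borda part* and the *cyclic part* of $W$ by

$$\theta_j(W)=\frac1l\sum_iW_{ij},\qquad W^\circ_{ij}=W_{ij}-\theta_j(W)+\theta_i(W)=\frac1l\sum_h(W_{ij}+W_{jh}+W_{hi}).\tag{1}$$

Then $\|W\|^2=\|W^\circ\|^2+l\|\theta(W)\|^2$. Under $H_0$, disjoint pairs are independent and $\mathbb E_0z_{ijk}z_{ihk}=1/3$ for distinct $i,j,h$. Hence, with $l=L_k$,

$$\operatorname{var}_0\langle W,Z_k\rangle=\tfrac13\big\{\|W\|^2+l^2\|\theta(W)\|^2\big\}=\tfrac13\big\{\|W^\circ\|^2+l(l+1)\|\theta(W)\|^2\big\}.\tag{2}$$

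The variance is thus $l+1$ times smaller in cyclic directions than in Borda directions. Both tests exploit this.

**Specified ranking.** Let a ranking $\boldsymbol\pi^*$ and target gaps $q_k\in(0,1]$ be given. Label the items of $\mathcal C_k$ by $1,\dots,L_k$ in increasing order of $\boldsymbol\pi^*$. Let $W_k$ be the antisymmetric array with

$$(W_k)_{ij}=\frac{i\,(L_k+1-j)}{L_k^2}\,1\{j-i\le L_k^{2/3}\},\qquad i<j.$$

Define

$$T_1=\sum_kq_k\langle W_k,Z_k\rangle,\qquad\Lambda_1=\sum_kq_k^2L_k^{5/3},\qquad\phi_1=1\{T_1^2>\Lambda_1/\alpha\}.$$

**Unknown ranking.** Suppose that $L_k=L$, and put $m=L^2/n$. Compute (1) within $\mathcal C_k$ and pad with zeros to obtain

$$X_k=\big(Z_k^\circ,\ m^{1/4}\theta(Z_k)\big)\in\mathbb R^{\binom n2+n}.$$

Define

$$T_2=\sum_{k\ne l}\langle X_k,X_l\rangle,\qquad V=\sum_{k\ne l}\langle X_k,X_l\rangle^2,\qquad\phi_2=1\{T_2^2+V>p^2m^2/\alpha\}.$$

**Remark 2.1.** With all weights equal to one, $T_1$ would be the Mann–Kendall or Jonckheere statistic. This is also the MASTER objective at $\boldsymbol\pi^*$ when the items are labeled by $\boldsymbol\pi^*$. Romano and Tirlea [20] restrict the Mann–Kendall statistic to nearby pairs in order to test for local trend. Here the restriction and the taper serve to make the Borda part of $W_k$ small.

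**Remark 2.2.** For complete rankings without ties, let $\hat\tau_{kl}$ and $\hat\rho_{kl}$ be the Kendall and Spearman correlations between raters $k$ and $l$. Then

$$\langle X_k,X_l\rangle=\binom n2\Big\{\hat\tau_{kl}-\tfrac23(1+n^{-1})(1-n^{-1/2})\hat\rho_{kl}\Big\}.$$

So $T_2$ is a combination of the two classical concordance statistics in which they almost cancel. It has the form used by Chen and Qin [5] for high-dimensional means. The term $V$, which resembles the statistics of [14], covers alternatives that inflate the variance of $T_2$.

### 2.2 Theoretical properties of the tests

The alternative is the EWST assumption of [23] with a lower bound on the gaps.

**Assumption 2.1 (EWST with gaps $q_k$).** All scores are independent. There is a ranking $\boldsymbol\pi^*$ such that, for any two items scored by rater $k$ with $\pi_i^*<\pi_j^*$,

$$\Pr(y_{ik}<y_{jk})-\Pr(y_{jk}<y_{ik})\ge q_k.$$

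**Assumption 2.2 (Uniform sampling).** Each rater scores all $n$ items, and $q_k=q$. The sets $\mathcal C_k$ are independent uniform subsets of size $L$, independent of the scores.

The following heuristic explains the exponent $5/3$. Take one complete ranking and let $Q=\mathbb EZ_1$. Suppose that the entries of $\theta(Q)$ spread over a range of about $Kq$. Then about $n^2/K$ pairs have Borda scores within $q/2$ of each other, and their gap must be carried by $Q^\circ$. By (2), the squared signal-to-noise ratios of the two parts are about $nK^2q^2$ and $n^2q^2/K$. Their sum is smallest at $K\asymp n^{1/3}$, where it is of order $n^{5/3}q^2$.

**Theorem 2.1.** *For any fixed sets $\mathcal C_k$, the test $\phi_1$ has level $\alpha$. Under Assumption 2.1 with the specified $\boldsymbol\pi^*$,*

$$\Pr(\phi_1=0)\le C_\alpha\Lambda_1^{-1/4}.$$

For an unknown ranking, define

$$\Lambda_2=pq^2\max\{m^{1/2},m^{5/6}\}=pq^2\max\Big\{\frac{L}{n^{1/2}},\frac{L^{5/3}}{n^{5/6}}\Big\}.$$

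**Theorem 2.2.** *Under Assumption 2.2, the test $\phi_2$ has level $\alpha$. If Assumption 2.1 also holds for some $\boldsymbol\pi^*$, and $p\ge\max\{n,m^{3/2}\}$, then*

$$\Pr(\phi_2=0)\le C_\alpha\Lambda_2^{-1/2}.$$

We next show that neither rate can be improved. The *risk* of a test is its type I error plus its largest type II error over the alternative.

**Theorem 2.3.**

1. *For any fixed sets $\mathcal C_k$ and any specified $\boldsymbol\pi^*$, every test of $H_0$ against Assumption 2.1 has risk at least $1-C\sqrt{\Lambda_1}$.*
2. *Under Assumption 2.2 with $p\ge n$, every test of $H_0$ against Assumption 2.1 with unknown $\boldsymbol\pi^*$ has risk at least $1-C\sqrt{\Lambda_2}$.*

In the stated ranges, the minimax risk therefore tends to $0$ when the relevant $\Lambda$ diverges and to $1$ when it vanishes.

**Remark 2.3 (Mann's trend problem).** Take $p=1$ and $L_1=n$. The problem is then to test an i.i.d. continuous sequence against independent variables with $\Pr(y_i<y_j)-\Pr(y_i>y_j)\ge q$ for all $i<j$. Its minimax separation rate is $q\asymp n^{-5/6}$.

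**Remark 2.4 (Sampled raters).** Suppose that the raters are drawn i.i.d. from a population of EWST raters with a common $\boldsymbol\pi^*$. The proof of Theorem 2.2 then needs only $p\ge n$. The alternatives used in Theorem 2.3(2) are of this form, so $\Lambda_2\asymp1$ is the boundary in this model for all $p\ge n$.

### 2.3 Computation

After sorting the lists, $T_1$ takes $O(\sum_kL_k^{5/3})$ operations. The statistics $T_2$ and $V$ take $O(p^2L^2)$. Since $H_0$ is simple, the thresholds can be replaced by exact null quantiles. These are no larger than the stated thresholds, so the power bounds continue to hold. When the gaps $q_k$ are equal, neither test depends on their value.

## 3 Examples

In this section $L_k=n$, $q_k=q$ and $n\to\infty$.

### 3.1 Comparison with classical tests

Let $U_{ik}$ be independent uniform variables on $[0,1]$, let $d=\lfloor1/q\rfloor$, and set

$$y_{ik}=\lfloor dU_{ik}\rfloor+i/(n+1).\tag{3}$$

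These scores describe a riffle shuffle with $d$ packets [3]. Every gap equals $1/d\in[q,2q]$, so Assumption 2.1 holds with $\pi_i^*=i$. The scores $U_{ik}$ themselves satisfy $H_0$. We say that a statistic *fails* if its values on $(y_{ik})$ and on $(U_{ik})$ differ by $o_p(1)$ null standard deviations. Any null limit law of the standardized statistic is then also its limit law under (3).

**Proposition 3.1.** *The Mann–Kendall, Jonckheere and Page statistics fail if $pq^2n\to0$. Friedman's statistic and the average Kendall correlation fail if $p\ge n$ and $pq^2\sqrt n\to0$.*

### 3.2 Role of the assumptions

The improvement for one rater needs both the independence of the scores and the classical null. For an unknown ranking, some lower limit on $p$ is needed.

**Proposition 3.2.** *The minimax risk tends to one in each of the following cases.*

1. *$p=1$, $\boldsymbol\pi^*$ is specified, the scores may be dependent, and $q\to0$.*
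2. *$p=1$, $\boldsymbol\pi^*$ is specified, the null is enlarged to all independent scores with zero gaps, and $nq^2\to0$.*
3. *$p=2$, $\boldsymbol\pi^*$ is unknown, and $\sqrt n\,q^2\to0$.*

## 4 Discussions

Pairwise conditions on independent scores carry more information than the usual rank statistics extract. A rater who keeps a uniform gap must leave a trace either in the Borda scores or in the much less noisy cyclic part. Balancing the two gives the minimax detection boundaries.

The result for a specified ranking covers all list lengths, gaps and numbers of raters. The result for an unknown ranking is less complete. It assumes uniform sampling and $p\ge\max\{n,m^{3/2}\}$, or $p\ge n$ for sampled raters. Proposition 3.2 shows that the boundary differs at $p=2$, and we have not determined it in the intermediate range. We have also not optimized the constants, which are large in the lower bounds, or studied finite-sample power by simulation.

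## Appendix A: Proof of Theoretical Results

**Proof of Theorem 2.1.** Fix a rater, drop the index $k$, and let $b=\lfloor L^{2/3}\rfloor\le0.8L$. Then

$$\sum_{i<j}W_{ij}=\frac1{L^2}\sum_{s=1}^b\binom{L-s+2}3\gtrsim L^{5/3},\qquad\|W\|^2\le Lb\le L^{5/3}.$$

Moreover,

$$L\theta_i(W)=L^{-2}\sum_{s=1}^b\big\{(i-s)_+(L+1-i)-i(L+1-i-s)_+\big\}.$$

Both products lie between $i(L+1-i)-sL$ and $i(L+1-i)$. Hence $|L\theta_i(W)|\le b^2/L$, and $L^2\|\theta(W)\|^2\le L^{5/3}$. By (2), $\mathbb E_0T_1^2\le\Lambda_1$, which gives the level.

Under the alternative, write $\Lambda=\Lambda_1$ and use the Hoeffding decomposition $T_1=\mu+T'+T''$. Since the weights are nonnegative for $i<j$, we have $\mu\gtrsim\Lambda$. The term $T'$ is a sum of independent centered variables, one for each score, each bounded by $4q_kL_k^{2/3}\le4\sqrt\Lambda$. The term $T''$ is a sum of orthogonal variables, one for each pair and rater, so $\operatorname{var}T''\le\sum_kq_k^2\|W_k\|^2\le\Lambda$.

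We may assume that $\Lambda$ is so large that $\sqrt{\Lambda/\alpha}\le\min\{\mu/2,\Lambda^{5/8}\}$. Put $\sigma^2=\operatorname{var}T'$. If $\sigma\le\Lambda^{7/8}$, Chebyshev's inequality gives

$$\Pr(\phi_1=0)\le4(\sigma^2+\Lambda)/\mu^2\lesssim\Lambda^{-1/4}.$$

Suppose instead that $\sigma>\Lambda^{7/8}$. By the Berry–Esseen theorem [7], $T'$ falls in any interval of length $x$ with probability at most $C(x+\sqrt\Lambda)/\sigma$. Therefore

$$\Pr(\phi_1=0)\le\Pr(|T''|>\Lambda^{5/8})+\Pr(|\mu+T'|\le2\Lambda^{5/8})\lesssim\Lambda^{-1/4}.\qquad\blacksquare$$

**Proof of Theorem 2.2.** Under $H_0$ the $X_k$ are independent and centered. Apply (2) given $\mathcal C_k$ and then average over $\mathcal C_k$. The covariance $\Sigma_0$ of $X_k$ is dominated by the diagonal matrix with entries $L^2/(3n^2)$ on the cyclic coordinates and $\sqrt m\,L/(2n)$ on the Borda coordinates. Hence $\|\Sigma_0\|_F^2\le m^2/18+m^2/4\le m^2/3$, and

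$$\mathbb E_0(T_2^2+V)=3p(p-1)\|\Sigma_0\|_F^2\le p^2m^2.$$

This gives the level. For the power, we may assume that $\pi_i^*=i$ and that $\Lambda=\Lambda_2$ exceeds a large constant depending on $\alpha$. We use the following lemma, which is proved at the end of the Appendix.

**Lemma A.1.** *Let $S$ be an antisymmetric $n\times n$ array with $S_{ij}\ge s>0$ for $i<j$, and put $u=\|\theta(S)\|/(s\sqrt n)$. Then $u\ge1/5$. If $u\le n/44$, then $\|S^\circ\|^2\gtrsim n^2s^2/u$.*

***Bound for the mean.*** Let $Q_k=(\mathbb Ez_{ijk})_{i,j\in[n]}$, $S=\sum_kQ_k$, $\mu_k=\mathbb EX_k$ and $\mu=\sum_k\mu_k$. By (1) and the inclusion probabilities of pairs and triples,

$$\mu_k=\big(a_2Q_k^\circ,\ m^{1/4}a_1\theta(Q_k)\big),\qquad a_1=\frac{L-1}{n-1},\quad a_2=\frac{(L-1)(L-2)}{(n-1)(n-2)}.$$

Here $a_1^2\asymp m/n$ and $a_2\le m/n$. If $m>2$, then $L\ge3$ and $a_2\asymp m/n$. Apply Lemma A.1 to $S$ with $s=pq$. We have

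$$\|\mu\|^2\gtrsim m^{3/2}s^2u^2+1\{m>2\}\,m^2n^{-2}\|S^\circ\|^2.\tag{4}$$

Use the first term if $m\le2$ or $u\ge m^{1/6}/44$, and the second term otherwise. In all cases,

$$\|\mu\|^2\gtrsim s^2\max\{m^{3/2},m^{11/6}\}=pm\Lambda.\tag{5}$$

Let $D=\sum_k\|\mu_k\|^2$. The entries of $Q_k$ above the diagonal lie in $[0,1]$, so

$$D\lesssim\frac{\max\{m^2,m^{3/2}\}}{n^2}\sum_{i<j}S_{ij}.$$

If $m\le2$, this gives $D\lesssim pm$. If $m>2$, then (4) gives $\|\mu\|\gtrsim m^{3/4}\|S\|/n$, and so

$$D\lesssim m^2\|S\|/n\lesssim m^{5/4}\|\mu\|\le\sqrt{pm}\,\|\mu\|.$$

By (5), in either case $D\le\|\mu\|^2/2$. Consequently $\mathbb ET_2=\|\mu\|^2-D\ge\|\mu\|^2/2$.

The bound on $D$ is the only use of $p\ge m^{3/2}$. For sampled raters, $D=\|\mu\|^2/p$. Independence within a rater is not used anywhere in this proof. This justifies the first claim of Remark 2.4.

***Bounds for the variances.*** Since $p\ge n$, we have $\|X_k\|^2\le2L^2\le M:=2pm$. Put $v^2=\mathbb EV$, $\Sigma_k=\mathbb EX_kX_k^\top$ and $\Sigma=\sum_k\Sigma_k$. The matrix $\sum_kX_kX_k^\top$ has the same operator norm as the Gram matrix of the $X_k$, which is at most $M+\sqrt V$. Hence $\|\Sigma\|_{\rm op}\le M+v$. The Hoeffding decomposition over raters gives

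$$\operatorname{var}T_2\le4\sum_k\mathbb E\langle X_k,\mu-\mu_k\rangle^2+2v^2\le8(M+v)\|\mu\|^2+8MD+2v^2,$$

$$\operatorname{var}V\le4\sum_k\mathbb E\{X_k^\top(\Sigma-\Sigma_k)X_k\}^2+2\sum_{k\ne l}\mathbb E\langle X_k,X_l\rangle^4\le4M(M+v)v^2+2M^2v^2.$$

If $v\le pm\sqrt\Lambda$, then (5) and Chebyshev's inequality give $\Pr(T_2<\|\mu\|^2/4)\lesssim\Lambda^{-1/2}$. If $v>pm\sqrt\Lambda$, then $\Pr(V<v^2/2)\lesssim\Lambda^{-1/2}$. In each case $\phi_2=1$ outside the event in question. $\blacksquare$

**Proof of Theorem 2.3.** We use the second moment method [9]. For any prior on the alternative, the risk is at least $1-\mathrm{TV}\ge1-\sqrt{\chi^2}$, where the divergences compare the mixture with the null. We may assume that $\Lambda_1$, respectively $\Lambda_2$, is below a small universal constant.

***Construction of a rater.*** Fix integers $K\ge1$ and $J\ge0$ such that

$$q\max\{K,J^9\}\le2^{-16}.\tag{6}$$

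Each item will have a position $t\in[0,1)$. At level $j\ge0$, divide $[0,1)$ into $2^jK$ equal intervals, and let $v_j(t)=\lfloor2^jKt\rfloor$ index the one containing $t$. Let $\sigma_j(t)$ be $-1$ on its left half and $+1$ on its right half. With $\{\cdot\}$ denoting the fractional part, put

$$x_j(t)=\{2^{j+1}Kt\}-\tfrac12,\qquad\psi(t)=6\lfloor Kt\rfloor+2\{Kt\}-(3K-2).$$

For $0\le j<J$, set

$$\lambda_j=\frac1{4(j+1)^2},\qquad R_j=64(j+1)^5,\qquad\delta_j^2=\frac{8qR_j}{\lambda_j^2}=2^{13}q(j+1)^9.$$

Let $\lambda_*=1-\sum_{j<J}\lambda_j>1/2$ and $\beta(t)=4q\psi(t)/\lambda_*^2$. Then $\int_0^1\beta=0$ and $|\beta|\le48qK$.

Choose vectors $b_{j,0},\dots,b_{j,2^j-1}\in\{\pm1\}^{R_j}$ whose pairwise inner products are at most $\lambda_jR_j$ in absolute value. They exist because, by Hoeffding's inequality, random vectors fail with probability at most $4^je^{-2(j+1)}<1$. Extend $b_{j,v}$ periodically in $v$ with period $2^j$. With $f_1=(1,-1,-1,1)$ and $f_2=(-1,3,-3,1)$, define

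$$g_j(t;r,u)=\delta_j\,b_{j,v_j(t)}(r)\,\sigma_j(t)\,\big[f_1(u)+x_j(t)f_2(u)\big],\qquad(r,u)\in[R_j]\times[4].$$

A rater is described by signs $\epsilon_{j,v}\in\{\pm1\}$, one for each interval of each level $j<J$. For this rater, an item at position $t$ has an independent outcome in each of $J+1$ layers. The outcomes have the following densities with respect to the uniform distribution.

- In layer $*$, the outcome $u\in\{\pm1\}$ has density $1+\beta(t)u$.
- In layer $j$, the outcome $(r,u)$ has density $1+\epsilon_{j,v_j(t)}g_j(t;r,u)$.

These densities are positive by (6). To score the item, select one layer with probabilities $\lambda_*,\lambda_0,\dots,\lambda_{J-1}$. Order the scores lexicographically by the selected layer, then $r$, then $u$, and finally an independent uniform tie-breaker. If all the densities are replaced by $1$, we obtain $H_0$.

The key property is the following lemma, which is also proved at the end of the Appendix.

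**Lemma A.2.** *Let $y,y'$ be independent scores at positions $t<t'$ in different level-$J$ intervals. For every choice of signs, $\mathbb E\operatorname{sign}(y'-y)\ge q$.*

Put $\omega_j(t,t')=\langle b_{j,v_j(t)},b_{j,v_j(t')}\rangle/R_j$. Under the uniform distribution of $(r,u)$,

$$\gamma_j(t,t'):=\mathbb E_0\,g_j(t)g_j(t')=\delta_j^2\,\omega_j(t,t')\,\sigma_j(t)\sigma_j(t')\,[1+5x_j(t)x_j(t')].\tag{7}$$

In particular $|\gamma_j|\le\frac94\delta_j^2<\frac12$. In both parts below, the signs are uniform and independent across intervals and raters.

***Part 1.*** For a rater with list length $L$ and gap $q$, place the items at $0,1/L,\dots,(L-1)/L$ in the order $\boldsymbol\pi^*$. Take $K=\lceil L^{1/3}\rceil$ and the smallest $J\ge0$ with $2^JK\ge L$. Since $q\le\sqrt{\Lambda_1}L^{-5/6}$ and $J\lesssim\log L$, condition (6) holds. Lemma A.2 then gives Assumption 2.1.

Reveal the outcomes in all layers, which can only increase $\chi^2$. An interval of level $j<J$ holds at most $2L/(2^jK)$ items. With $\epsilon$ a uniform sign, this rater has

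$$\begin{aligned}1+\chi^2&=\prod_i\big(1+\beta(t_i)^2\big)\prod_{j,v}\mathbb E_\epsilon\prod_{i:\,v_j(t_i)=v}\big(1+\epsilon\gamma_j(t_i,t_i)\big)\\&\le\exp\Big\{Cq^2LK^2+Cq^2\frac{L^2}K\sum_j2^{-j}(j+1)^{18}\Big\}\le\exp(Cq^2L^{5/3}).\end{aligned}$$

Here we used $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$. Multiplying over raters gives $1+\chi^2\le e^{C\Lambda_1}$, which proves Part 1.

***Part 2: reduction.*** Put $a=L/n$. Consider an experiment with $2p$ raters in which the outcome for each rater, item and layer is shown independently with probability $a$. After selecting a layer for each rater and item, we obtain raters who see each item independently with probability $a$.

A binomial variable with integer mean has that mean as a median [12]. Each rater thus sees at least $L$ items with probability at least $1/2$, and with probability at least $1/2$ at least $p$ raters do so. This event has the same probability under both hypotheses. Given the event, keep the first $p$ such raters and subsample $L$ items from each. The result follows Assumption 2.2, and the conditioning at most doubles the total variation distance. It therefore suffices to prove $\chi^2\lesssim\Lambda_2$ for the enlarged experiment.

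***Part 2: the prior.*** Let $A$ be a large universal constant, and set

$$K=\lceil m^{1/6}\rceil,\qquad J=\lceil\log_2(An^2)\rceil,\qquad N_j=\frac{An}{K(j+1)^{20}}.$$

Since $K\le2n^{1/6}$, for large $A$ and all $n$ we have

$$N_j\ge\max\{\sqrt{An},\ 6n/(2^jK)\},\qquad j<J.\tag{8}$$

Let $t_1,\dots,t_n$ be independent and uniform. Let $G$ be the event that they lie in distinct level-$J$ intervals and that every interval of each level $j<J$ holds at most $N_j$ of them. A binomial variable exceeds $N$ with probability at most $2^{-N}$ when $N$ is at least six times its mean. So for large $A$,

$$\Pr(G^c)\le A^{-1}+4An^32^{-\sqrt{An}}\le1/2.$$

Draw the positions conditionally on $G$, use them for all raters, and let $\boldsymbol\pi^*$ be their ranking.

Let $\eta>0$ be a small universal constant, chosen after $A$. Assume that $\Lambda_2\le\eta/2$, and put $\bar p=\eta p/\Lambda_2\ge2p\ge n$. Then

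$$\bar pq^2m/K\le\eta,\qquad\bar pq^2\sqrt m\,K^2\le4\eta.\tag{9}$$

Since $\bar p\sqrt m\ge\sqrt n$, the second inequality gives $qK\le2\sqrt\eta\,n^{-1/4}$. Hence (6) holds for small $\eta$, and Lemma A.2 gives Assumption 2.1.

***Part 2: the second moment.*** For two independent position vectors $\mathbf t,\mathbf t'$, define

$$\Phi_*=\prod_i\big(1+a\beta(t_i)\beta(t_i')\big),\qquad\Phi_j=\mathbb E_{\epsilon,\epsilon'}\prod_i\big(1+a\,\epsilon_{v_j(t_i)}\epsilon'_{v_j(t_i')}\gamma_j(t_i,t_i')\big),$$

where $\epsilon,\epsilon'$ are independent vectors of uniform signs. With $\Phi=\Phi_*\prod_j\Phi_j$,

$$1+\chi^2=\mathbb E\big[\Phi^{2p}\mid\mathbf t,\mathbf t'\in G\big].$$

Similar second moments arise in clustering [2]. We claim that, for unconditioned uniform positions and a universal $C_1\ge1$,

$$\mathbb E\,\Phi_*^{\bar p/\lambda_*}\le C_1,\qquad\mathbb E\big[\Phi_j^{\bar p/\lambda_j}1\{\mathbf t\in G\}\big]\le C_1\quad(j<J).\tag{10}$$

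Given (10), Hölder's inequality with weights $\lambda_*,\lambda_j$ yields $\mathbb E[\Phi^{\bar p}\mid\mathbf t,\mathbf t'\in G]\le4C_1$. Jensen's inequality then gives $1+\chi^2\le(4C_1)^{2\Lambda_2/\eta}$, so $\chi^2\lesssim\Lambda_2$ as required.

For the first bound in (10), note that $na^2=m$. Hoeffding's lemma bounds the expectation by $\exp\{C(\bar pq^2\sqrt m\,K^2)^2\}$, which is bounded by (9).

For the second, fix $j$ and write $N=N_j$ and $P=\bar p/\lambda_j\ge n$. Put $h_i=\operatorname{artanh}(a\gamma_j(t_i,t_i'))$. By (7) and (9),

$$|h_i|\le h:=Caq(j+1)^9,\qquad Ph^2N\le C\eta=:\eta'.$$

Assign item $i$ to the cell $I=(v_j(t_i),v_j(t_i'))$. Let $n_I$ be the number of items in $I$, and let $M$ be the matrix with entries $M_I=\sum_{i\in I}h_i$. Put

$$H=\sum_ih_i^2,\qquad U=\|M\|_F^2-H.$$

On the event $E=\{\max_In_I\le N\}$, which contains $\{\mathbf t\in G\}$, both $\|M\|_F^2$ and $H$ are at most $nNh^2\le\eta'\le1/2$.

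For a sign $s$, we have $1+s\tanh h_i=e^{sh_i}/\cosh h_i$. Replacing $\epsilon$ and then $\epsilon'$ by standard Gaussian vectors can only increase $\mathbb E\exp(\epsilon^\top M\epsilon')$. Hence, on $E$,

$$\Phi_j=\frac{\mathbb E\exp(\epsilon^\top M\epsilon')}{\prod_i\cosh h_i}\le\frac{\det(\mathrm{Id}-MM^\top)^{-1/2}}{\prod_i\cosh h_i}\le\frac{(1-\|M\|_F^2)^{-1/2}}{\prod_i\cosh h_i}.$$

Use $-\log(1-x)\le x+x^2$ on $[0,1/2]$ and $\log\cosh x\ge x^2/2-x^4/12$. This gives

$$\log\Phi_j\le U/2+(U+H)^2/2+H^2/12\le|U|+2H^2.$$

By (8), $PH^2\le(Ph^2N)^2n^2/(PN^2)\le\eta'^2$. It remains to bound $\mathbb E[e^{\pm PU}1_E]$.

Condition on the cells of all items. The $h_i$ are then independent and symmetric, because of the factor $\sigma_j(t_i)$ in (7). Thus $U$ is the sum of the independent centered variables $U_I=M_I^2-\sum_{i\in I}h_i^2$, which vanish when $n_I\le1$. By Hoeffding's inequality, $U_I$ has sub-exponential norm at most $Ch^2n_I$. A centered variable $Y$ of sub-exponential norm $\kappa$ satisfies $\mathbb Ee^{xY}\le e^{Cx^2\kappa^2}$ for $|x|\le c/\kappa$ [22, Proposition 2.7.1]. For small $\eta$, it follows that

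$$\mathbb E[e^{\pm PU}1_E]\le\mathbb E\Big[\exp\Big\{N^{-2}\sum_In_I(n_I-1)\Big\}1_E\Big].$$

Let $Y_i$ count the items before $i$ that share its cell. On $E$, we have $\sum_In_I(n_I-1)=2\sum_i\min(Y_i,N)$. There are $(2^jK)^2$ equally likely cells, and $e^x\le1+4x$ on $[0,2]$. Given the cells of the earlier items, (8) therefore shows that

$$\mathbb E\exp\{2\min(Y_i,N)/N^2\}\le1+\frac{8n}{(2^jKN)^2}\le1+\frac1n.$$

Multiplying over $i$ gives $\mathbb E[e^{\pm PU}1_E]\le e$. This proves (10). $\blacksquare$

**Proof of Proposition 3.1.** Write $Z_k=Z_k^0+D_k$, where $Z_k^0$ is computed from $(U_{ik})$. Above the diagonal, the entries of $D_k$ lie in $\{0,2\}$ and have mean $1/d$.

Up to affine maps, the first group of statistics has the form $\sum_k\langle W,Z_k\rangle$, with $W_{ij}=1$ or $W_{ij}=(j-i)/n$ for $i<j$. By (2), the null standard deviation is of order $\sqrt{pn^3}$. The expected absolute change is $O(pn^2q)$, which proves the first claim.

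Up to affine maps, the second group has the form $\sum_{k\ne l}\langle Z_k,\Pi Z_l\rangle$, where $\Pi$ is the identity or the orthogonal projection $W\mapsto W-W^\circ$. By (2), the null standard deviation is of order $pn^{3/2}$. Put $\Gamma=p^2n^2q^2+pn^2q$, which is $o(pn^{3/2})$ under the stated conditions. Then $\sum_k\mathbb E\|D_k\|^2\lesssim\Gamma$, and $\mathbb E\|\sum_{l\in I}D_l\|^2\lesssim\Gamma$ for every $I\subseteq[p]$. The change in the statistic is

$$2\sum_{k\ne l}\langle Z_k^0,\Pi D_l\rangle+\sum_{k\ne l}\langle D_k,\Pi D_l\rangle.$$

The second sum has expected absolute value $O(\Gamma)$. In the first, the terms $(k,l)$ and $(k',l')$ are orthogonal unless $k=k'$ or $(k,l)=(l',k')$. The covariance of $Z_k^0$ has operator norm $(n+1)/3$, so this sum has second moment $O(pn\Gamma)$. Both sums are $o_p(pn^{3/2})$. $\blacksquare$

**Proof of Proposition 3.2.** For the first case, let the rater report $\boldsymbol\pi^*$ with probability $q$ and a uniform ranking otherwise. All gaps equal $q$, and the total variation distance from $H_0$ is at most $q$.

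For the second, take $\pi_i^*=i$ and $y_i=i\xi_i$, with independent signs $\xi_i$ of common mean. Then $z_{ij}=\xi_j$ for $i<j$. The mean $0$ gives a null model and the mean $q$ gives an alternative, with $1+\chi^2\le(1+q^2)^n$.

For the third, use the construction from Theorem 2.3 with $K=4$, $J=\lceil3\log_2n\rceil$ and independent uniform positions. Condition (6) holds for large $n$, and the positions lie in distinct level-$J$ intervals with probability at least $1-1/n$. Let the signs of rater $k$ depend only on $B=\lfloor4t\rfloor$, with patterns $\epsilon_1=(+,+,-,-)$ and $\epsilon_2=(+,-,+,-)$.

Relative to $H_0$, a score has density $1+\beta(t)f(y)+\epsilon_k(B)g(s;y)$. Here $s=\{4t\}$, $|f|\le1$ and $\int g(s;y)\,ds=0$. The function $\beta$ has mean zero and is the sum of a function of $B$ and a function of $s$. Each of $\epsilon_1$, $\epsilon_2$ and $\epsilon_1\epsilon_2$ has mean zero. After averaging over $t$, the two scores of an item therefore have joint density $1+(\int\beta^2)f(y_1)f(y_2)$. The items are independent, so $1+\chi^2\le(1+Cq^4)^n\to1$. $\blacksquare$

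**Proof of Lemma A.1.** By antisymmetry,

$$\sum_{j>\lfloor n/2\rfloor}\theta_j(S)=\frac1n\sum_{i\le\lfloor n/2\rfloor<j}S_{ij}.$$

These $\lceil n/2\rceil$ coordinates thus have average at least $s/3$, which gives $u^2\ge1/18$.

By Markov's inequality, at least $n/2$ coordinates lie in $[-\sqrt2us,\sqrt2us]$. Cover this range by $B\le4\sqrt2u+1\le11u$ intervals of length $s/2$. If $u\le n/44$, then $B\le n/4$. By convexity, at least $n^2/(16B)$ pairs share an interval. Each such pair $i<j$ has $S^\circ_{ij}\ge s/2$. $\blacksquare$

**Proof of Lemma A.2.** The layer and the coordinate $r$ have the same distribution for both items. Outcomes in which either of them differs therefore contribute zero in total, as does the tie-breaker.

Layer $*$ contributes $\lambda_*^2[\beta(t')-\beta(t)]/2=2q[\psi(t')-\psi(t)]$. For the other layers, direct calculation gives

$$\sum_{u'}\operatorname{sign}(u'-u)f_2(u')=f_1(u),\qquad\sum_uf_1(u)=\sum_uuf_1(u)=0.$$

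Hence two four-sided dice with densities $1+af_1+bf_2$ and $1+a'f_1+b'f_2$ satisfy $\mathbb E\operatorname{sign}(u'-u)=(ab'-a'b)/4$. Both items have a given $(j,r)$ with probability $(\lambda_j/R_j)^2$. Summing over $j$ and $r$, we obtain

$$\frac{\mathbb E\operatorname{sign}(y'-y)}{2q}=\psi(t')-\psi(t)+\sum_{j<J}\epsilon_{j,v_j(t)}\epsilon_{j,v_j(t')}\,\omega_j(t,t')\,D_j,\tag{11}$$

where $D_j=\sigma_j(t)\sigma_j(t')[x_j(t')-x_j(t)]$ and $|D_j|\le1$.

Let $\Delta=\{Kt'\}-\{Kt\}$. If $\Delta=0$, then all $D_j$ vanish and $\psi(t')-\psi(t)\ge6$, so the claim holds. Otherwise, let $j_0$ be the first level with $\sigma_{j_0}(t)\ne\sigma_{j_0}(t')$.

For $j>j_0$ the two items use different vectors $b_{j,v}$, so $|\omega_j|\le\lambda_j$. These levels contribute less than $1/2$ to (11) in absolute value. For $j<j_0$ we have $D_j=2^{j+1}\Delta$, and $|\Delta|<2^{-j_0}$. Hence $\sum_{j\le j_0}|D_j|\le3$.

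If $\lfloor Kt\rfloor<\lfloor Kt'\rfloor$, then $\psi(t')-\psi(t)\ge4$, and (11) is at least $4-3-1/2=1/2$.

If $\lfloor Kt\rfloor=\lfloor Kt'\rfloor$, then $\Delta>0$ and $j_0<J$. The positions share an interval at each level $j\le j_0$, so the corresponding $D_j$ enter (11) with coefficient $1$. Since $D_{j_0}=1-2^{j_0+1}\Delta$,

$$\sum_{j\le j_0}D_j=(2^{j_0+1}-2)\Delta+1-2^{j_0+1}\Delta=1-2\Delta.$$

Also $\psi(t')-\psi(t)=2\Delta$, so (11) is again at least $1/2$. $\blacksquare$
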